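# Lower bounds and a boundary law for coordinate covariance in multi-task gradient learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-task gradient learning method of Ying and Campbell uses a matrix-valued kernel that forces the learned vector field to be the gradient of the learned function. Variables are ranked by the RKHS norms of the components of this field, but convergence was proved only in $L^2$. We study how far it can be strengthened towards the norm used for ranking. The kernel is fixed, the density is positive and Hölder on a Lipschitz domain in dimension $d\ge2$, and our parameter range contains both choices in their convergence theorem.

For every $C^4$ translation-invariant kernel with positive spectral density and every nonzero target in its RKHS, the norm assigned to an irrelevant variable tends to infinity. For Matérn kernels of integer Sobolev order $\tau>d/2+2$, with smooth domain and target, we find the exact limit of the rescaled coordinate covariance. It is a weighted second moment of the normal to the boundary, and it can place every irrelevant variable above every relevant one. In this setting, for nonzero targets, a Sobolev norm of order $r\in[0,\tau]$ sends irrelevant components to zero exactly when $r<\tau-1/2$. The earlier diagonal kernel, by contrast, estimates the covariance consistently. For Gaussian kernels we prove a positive lower bound on the scores for polynomial targets and radial densities on a ball.

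## 1 Introduction

Consider independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from a distribution $\rho$ on $X\times\mathbb R$, where $X\subset\mathbb R^d$ is compact, and let $f_\rho$ be the regression function. We call the variable $x^k$ *irrelevant* if $\partial_kf_\rho=0$ on $X$. Gradient learning [11, 12] looks for such variables by estimating each partial derivative in the reproducing kernel Hilbert space (RKHS) $\mathcal H_G$ of a scalar kernel $G$. The Gram matrix of these estimates is the *coordinate covariance*. Its diagonal ranks the variables, and its leading eigenvectors are used for dimension reduction.

Ying and Campbell [19] placed this method in a multi-task framework. They introduced a kernel for which the estimate has the form $(f_{\mathbf z},\nabla f_{\mathbf z})$. Their Theorem 7 gives convergence to $(f_\rho,\nabla f_\rho)$ in $L^2$. Their Proposition 1 computes the matrix $\mathrm{Cov}(f_{\mathbf z})=(\langle\partial_kf_{\mathbf z},\partial_lf_{\mathbf z}\rangle_G)_{k,l}$ for radial kernels. To justify ranking by this matrix, one would like to extend the convergence of each $\partial_kf_{\mathbf z}$ to the norm of $\mathcal H_G$.

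We show that this extension fails whenever a nonzero target in $\mathcal H_G$ has an irrelevant variable. Under the assumptions of Section 2, $\|\partial_kf_{\mathbf z}\|_G$ then tends to infinity, although $\partial_kf_\rho=0$.

For integer-order Matérn kernels, with smooth domain and target, we identify what the matrix estimates. After division by its trace it converges to
$$\frac{\int_{\partial X}\nu\nu^TJ^2p^{1/\tau}\,dS}{\int_{\partial X}J^2p^{1/\tau}\,dS},$$
provided the denominator is nonzero. This is automatic for a nonzero target with an irrelevant variable. Here $\nu$ is the outer normal, $p$ is the input density, and $J$ depends only on the derivatives of $f_\rho$ on $\partial X$. The behaviour of the target inside $X$ plays no role. On the ball, explicit choices of $J$ give polynomial targets whose relevant variables are all ranked last.

Section 2 recalls the algorithm and fixes the assumptions. Section 3 proves lower bounds that use only the representer form of the solution, so they do not depend on the loss. Section 4 states the limit law, the matching upper bounds and the comparison with the diagonal kernel. Section 5 contains the examples. The longer proofs are in the appendix.

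### 1.1 Related work

Ranking by RKHS norms of a learned gradient goes back to Mukherjee and Zhou [12] and Mukherjee and Wu [11], who regularize the components separately. The closest work is [19]. It proposes the criterion studied here and makes no consistency claim for it. We know of no earlier lower bound or limit theorem for this criterion.

Later guarantees for derivatives of a single kernel estimate use weaker norms. Rosasco *et al* [14] and He *et al* [5] select variables by empirical $L^2$ norms, and Liu and Li [9] bound derivatives uniformly. Our lower bounds do not conflict with these results. Liu and Ruan [8] give a counterexample for a different selection rule, the maximization of kernel dependence.

Our methods come from the study of boundary effects. These were analysed for smoothing splines by Rice and Rosenblatt [13] and for surface splines by Johnson [6] and Hangelbroek [4]. Schaback [15] discusses the boundary conditions hidden in kernel spaces. Half-order thresholds and the representation of minimal extensions by boundary terms are familiar from that literature. The dependence of the smoothing length on the density is due to Silverman [16]. We use the boundary layer method of Vishik and Lyusternik [18], with a profile built from the filter of Butterworth [2]. Our contribution is the divergence theorem, the matrix limit for the pairwise algorithm, and their consequences for variable selection.

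## 2 Gradient learning and coordinate covariance

This section defines the estimator and records the one structural property of its output that drives our lower bounds. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{r,X}$ for the norm of the Sobolev space $H^r(X)$.

### 2.1 The algorithm

For $\vec f=(f_1,\vec f_2):X\to\mathbb R\times\mathbb R^d$, put $T\vec f(x,u)=f_1(u)+\vec f_2(u)\cdot(x-u)$. For a scalar function, $Tf$ means $T(f,\nabla f)$. With weights $w_{ij}=s^{-d-2}e^{-|x_i-x_j|^2/2s^2}$, least-square multi-task gradient learning (LSMGL) is
$$\vec f_{\mathbf z}=\arg\min_{\vec f\in\mathcal H_{\mathcal K}}\Big\{\frac1{m^2}\sum_{i,j}w_{ij}\big(y_i-T\vec f(x_i,x_j)\big)^2+\lambda\|\vec f\|_{\mathcal K}^2\Big\}.\tag{1}$$
Except in Theorem 7, the kernel is the one introduced in [19]:
$$\mathcal K(x,t)=\begin{pmatrix}G(x,t)&\nabla_tG(x,t)^T\\ \nabla_xG(x,t)&\nabla^2_{xt}G(x,t)\end{pmatrix}.\tag{2}$$
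Its RKHS consists of the pairs $(f,\nabla f)$ with $f\in\mathcal H_G$, normed by $\|f\|_G$. Thus $\vec f_{\mathbf z}=(f_{\mathbf z},\nabla f_{\mathbf z})$. The covariance and scores of [19, (28)–(30)] are
$$\mathrm{Cov}(f_{\mathbf z})=\big(\langle\partial_kf_{\mathbf z},\partial_lf_{\mathbf z}\rangle_G\big)_{k,l},\qquad \sigma_k^2=\frac{\|\partial_kf_{\mathbf z}\|_G^2}{\operatorname{tr}\mathrm{Cov}(f_{\mathbf z})}.\tag{3}$$

Two assumptions hold throughout, and limits are taken as $m\to\infty$.

**(A1)** The dimension is $d\ge2$, and $X$ is the closure of a bounded connected open set with Lipschitz boundary. The outputs are bounded. The density $p$ of $\rho_X$ is strictly positive and $\theta$-Hölder on $X$, where $0<\theta\le1$. The target is the restriction of a compactly supported $C^2$ function, also denoted by $f_\rho$.

**(A2)** The parameters satisfy $s\to0$, $\lambda\to0$, $s\ge m^{-1/(3(d+2)+4\theta)}$ and $\lambda\ge s^{2\theta}$.

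Assumption (A1) implies conditions (26) and (27) of [19]. It also makes the error measured there equivalent to $\|f_{\mathbf z}-f_\rho\|_{1,X}$. Assumption (A2) covers both parameter choices in Theorem 7 of [19].

### 2.2 The span of the kernel sections

**Definition 1** *A real kernel $G(x,t)=G(x-t)$ is* admissible *if $G(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\hat G(\omega)\,d\omega$, where $\hat G>0$ almost everywhere and $\int(1+|\omega|^4)\hat G<\infty$.*

Let $H$ be the RKHS of such a kernel on all of $\mathbb R^d$, so that $\|f\|_H^2=(2\pi)^{-d}\int|\hat f|^2/\hat G$. Its elements are $C^2$ and vanish at infinity. Point evaluations of derivatives up to order two are uniformly bounded functionals on $H$.

Let $V\subset H$ be the closed span of $\{G(\cdot-x):x\in X\}$. Then $V^\perp$ consists of the functions vanishing on $X$, and restriction to $X$ is an isometry from $V$ onto $\mathcal H_G$. We identify these two spaces. The element of $V$ with a given restriction is its *minimal extension*.

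Let $H_+$ be the subspace of $H$ on which $\|f\|_+^2=\|f\|_H^2+\sum_k\|\partial_kf\|_H^2$ is finite. It has the closed subspace
$$\mathcal D=\{f\in V:\ \partial_kf\in V\text{ for all }k\}.$$

By the representer theorem [19, Theorem 3], for any loss, $f_{\mathbf z}$ is a combination of the functions $G(\cdot-x_j)$ and their first derivatives. *Every such combination lies in $\mathcal D$.* Indeed, for $|\alpha|\le2$, $x\in X$ and $g\in V^\perp$,
$$\langle\partial^\alpha G(\cdot-x),g\rangle_H=\pm\,\partial^\alpha g(x)=0,$$
because $X$ is the closure of its interior. In particular, (3) can be computed in $H$. We use the inner product of $H$ to define $\mathrm{Cov}(f)$ for every $f\in H_+$.

To describe the population problem, let $\gamma_s$ be the density of $N(0,s^2I_d)$. Let $\langle\cdot,\cdot\rangle_w$ be the $L^2$ inner product for the measure $dw=\gamma_s(x-u)p(x)p(u)\,dx\,du$ on $X\times X$. Inside this inner product, $f_\rho$ stands for the function $(x,u)\mapsto f_\rho(x)$. Set
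$$\mu=(2\pi)^{-d/2}\lambda s^2,\qquad f_\lambda=\arg\min_{f\in H}\big\{\|f_\rho-Tf\|_w^2+\mu\|f\|_H^2\big\}.\tag{4}$$
The next proposition, proved in the appendix, lets us replace $f_{\mathbf z}$ by $f_\lambda$.

**Proposition 1** *Let $G$ be admissible. Then $f_\lambda\in\mathcal D$ and $\|f_\lambda-f_\rho\|_{0,X}\to0$. If $f_\rho\in\mathcal H_G$, then $\|f_\lambda\|_H$ is bounded. In all cases,*
$$\|f_{\mathbf z}-f_\lambda\|_H=o_P(\mu^{1/2}),\qquad\|f_{\mathbf z}-f_\lambda\|_+=o_P(1).$$

## 3 Lower bounds for irrelevant variables

We first show that the norm assigned to an irrelevant variable diverges. We then give the rate of divergence for Matérn kernels.

### 3.1 Admissible kernels

**Theorem 2** *Let $G$ be admissible, let $f_\rho\in\mathcal H_G$ be nonzero, and let $x^k$ be irrelevant. If a sequence $f_n\in\mathcal D$ is bounded in $H$ and converges to $f_\rho$ in $L^2(X)$, then $\|\partial_kf_n\|_G\to\infty$. In particular, $\|\partial_kf_{\mathbf z}\|_G\to\infty$ in probability.*

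**Proof:** Suppose not. Along a subsequence, $f_n$ and $\partial_kf_n$ converge weakly to some $F$ and $g$ in $V$. Point values and first derivatives are weakly continuous, so $g=\partial_kF$ on $\mathbb R^d$ and $F=f_\rho$ on $X$. Hence $g$ vanishes on $X$, and $g\in V\cap V^\perp=\{0\}$.

Thus $F$ is constant on lines parallel to the $k$-th axis. It vanishes at infinity, so $F=0$, a contradiction. For the last assertion, apply the first to $f_\lambda$ and use Proposition 1. ■

For the Gaussian kernel no target satisfies these hypotheses, since the elements of $H$ are analytic and vanish at infinity; see also [10]. Theorem 9 treats this kernel without assuming $f_\rho\in\mathcal H_G$.

### 3.2 Matérn kernels

We now add the following assumption.

**(M)** The boundary $\partial X$ is $C^\infty$, and $\hat G(\omega)=(1+|\omega|^2)^{-\tau}$ for an integer $\tau>d/2+2$.

Then $H=H^\tau(\mathbb R^d)$, and $\mathcal H_G$ contains $C^\infty(X)$. With $L=(1-\Delta)^\tau$ and $(\cdot,\cdot)$ the distributional pairing,
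$$\langle f,g\rangle_H=(Lf,g)=\sum_{j=0}^\tau\binom\tau j\int_{\mathbb R^d}\nabla^jf\cdot\nabla^jg.\tag{5}$$

We use the following standard facts [1, 3, 7].

- For $r_0,r_1\ge0$, $0\le\alpha\le1$ and $r=(1-\alpha)r_0+\alpha r_1$,
$$\|g\|_{r,X}\le C\|g\|_{r_0,X}^{1-\alpha}\|g\|_{r_1,X}^{\alpha},\qquad\|g\|_{L^2(\partial X)}^2\le C\|g\|_{0,X}\|g\|_{1,X}.\tag{6}$$
- There is a bounded extension operator $H^j(X)\to H^j(\mathbb R^d)$. The functions in $H^j(\mathbb R^d)$ that vanish on $X$ form the closure of $C_c^\infty(X^c)$.
- An $H^\tau$ solution of the Dirichlet problem for $L$, with smooth data and smooth boundary, is smooth up to the boundary.

By the second fact, $F\in H$ lies in $V$ exactly when $LF=0$ on $X^c$. By the third, the minimal extension of a function in $C^\infty(X)$ is smooth up to $\partial X$ from both sides.

**Lemma 3** *Under (M) the following hold.*

1. *There is $C$ such that $\|f\|_H\le C\|\partial_kf\|_H$ for all $f\in\mathcal D$ and all $k$.*
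2. *For each $\varphi\in C_c^\infty(X^c)$ there is $C$ such that $|\int\varphi g|\le C\|g\|_{\tau-1,X}^{1/2}\|g\|_{\tau,X}^{1/2}$ for all $g\in V$.*

**Proof:** Take $\eta\in C_c^\infty(\mathbb R^d)$ equal to one near $X$. With $e_k$ the $k$-th basis vector, set
$$g(x)=\eta(x)\int_{-\infty}^0(\eta f)(x+te_k)\,dt.$$
Only a bounded range of $t$ contributes, so $\|g\|_H\le C\|f\|_H$. Also $\partial_kg$ belongs to $H$ and equals $f$ on $X$. Since $f\in V$,
$$\|f\|_H^2=\langle f,\partial_kg\rangle_H=-\langle\partial_kf,g\rangle_H.$$
This proves the first assertion.

For the second, let $\Phi$ be the projection of the Schwartz function $L^{-1}\varphi$ onto $V$. Then $\int\varphi g=\langle\Phi,g\rangle_H$ for $g\in V$. The function $\Phi$ is the minimal extension of $(L^{-1}\varphi)|_X$. It is therefore smooth up to $\partial X$ from both sides, and $L\Phi=0$ on both sides.

For $g\in C_c^\infty(\mathbb R^d)$, integrate by parts in (5) on each side until no derivative falls on $g$. Only boundary terms remain, and so
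$$|\langle\Phi,g\rangle_H|\le C\sum_{j<\tau}\|\nabla^jg\|_{L^2(\partial X)}.$$
By density this holds for all $g\in H$. The trace inequality in (6) finishes the proof. ■

**Theorem 4** *Assume (M). Let $f_\rho\in\mathcal H_G$ be nonzero and let $x^k$ be irrelevant. There are $c,\varepsilon_0>0$ such that every $f\in\mathcal D$ with $\|f-f_\rho\|_{1,X}\le\varepsilon\le\varepsilon_0$ satisfies*
$$\|\partial_kf\|_G\ge c\,\varepsilon^{-1/(2\tau-1)}.$$

**Proof:** Let $F$ be the minimal extension of $f_\rho$. The continuous function $\partial_kF$ vanishes on $X$. It does not vanish everywhere, because $F$ is nonzero and tends to zero at infinity. Choose $\varphi\in C_c^\infty(X^c)$ with $\int\varphi\,\partial_kF=1$. Then
$$1=\int\varphi\,\partial_kf+\int(f-F)\,\partial_k\varphi.\tag{7}$$
Both $\partial_kf$ and $f-F$ lie in $V$ and have $L^2(X)$ norm at most $\varepsilon$. By the first part of Lemma 3, both have $H$ norm at most $CN$, where $N=1+\|\partial_kf\|_G$. The second part and (6) give $1\le C\varepsilon^{1/2\tau}N^{1-1/2\tau}$. The claim follows for small $\varepsilon$. ■

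No change of loss, weights or regularization avoids this bound. Any accurate fit in representer form must assign a large norm to the irrelevant variable. The exponent is sharp for smooth targets, as Theorem 6 shows.

## 4 Statistical analysis of the covariance

The scores are ratios, so divergence alone does not decide their limit. In this section we compute the leading term of the whole matrix. We assume (M) and $f_\rho\in C^\infty(X)$, choose the extension in (A1) to be smooth, and put
$$h=\mu^{1/2\tau}.$$

Near $\partial X$ write $x=\xi+t\nu(\xi)$ with $\xi\in\partial X$, so that $t>0$ outside $X$. Let $F$ be the minimal extension of $f_\rho$. The difference $F-f_\rho$ lies in $H^\tau(\mathbb R^d)$, vanishes on $X$, and is smooth up to the boundary from outside. Hence
$$(F-f_\rho)(\xi+t\nu(\xi))=J(\xi)\,\frac{t^\tau}{\tau!}+O(t^{\tau+1}),\qquad t\downarrow0,\tag{8}$$
for some $J\in C^\infty(\partial X)$. Thus $J$ is the jump of the $\tau$-th normal derivative of $F$. It depends linearly on the derivatives of $f_\rho$ of order at most $\tau$ on $\partial X$.

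**Theorem 5** *Assume (M) and $f_\rho\in C^\infty(X)$. Then, in probability,*
$$h\,\mathrm{Cov}(f_{\mathbf z})\ \to\ \Sigma:=\frac1{2\tau\sin(\pi/2\tau)}\int_{\partial X}\nu\nu^TJ^2p^{1/\tau}\,dS.\tag{9}$$

Adding to the target any smooth function supported in the interior of $X$ leaves $\Sigma$ unchanged. The next theorem shows that irrelevant variables always receive a share of $\Sigma$. It also locates the norm at which convergence stops.

**Theorem 6** *Assume (M). Let $f_\rho\in C^\infty(X)$ be nonzero and let $x^k$ be irrelevant.*

1. *We have $\Sigma_{kk}>0$. Hence $\sigma_k^2$ converges in probability to the positive number $\Sigma_{kk}/\operatorname{tr}\Sigma$.*
2. *For each $r\in[0,\tau]$ there are $c,C>0$ such that, with probability tending to one,*
$$c\,h^{\tau-r-1/2}\le\|\partial_kf_{\mathbf z}\|_{r,X}\le C\,h^{\tau-r-1/2},\qquad\|f_{\mathbf z}-f_\rho\|_{1,X}\le C\,h^{\tau-1/2}.$$

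So the irrelevant component tends to zero in $H^r(X)$ exactly when $r<\tau-1/2$. The cases $r=0$ and $r=\tau$ give the exact order of the error of LSMGL and show that it attains the bound of Theorem 4.

The failure comes from the constraint that kernel (2) imposes. Without this constraint, the same criterion works with the same data and parameters.

**Theorem 7** *Assume (M) and $f_\rho\in C^\infty(X)$, and run (1) with $\mathcal K=GI_{d+1}$. Then $\|\vec f_{\mathbf z}-(f_\rho,\nabla f_\rho)\|_{\mathcal K}\to0$ in probability. Consequently the Gram matrix of the learned gradient components converges to $(\langle\partial_kf_\rho,\partial_lf_\rho\rangle_G)_{k,l}$, whose $k$-th diagonal entry vanishes exactly when $x^k$ is irrelevant.*

Theorem 7 is in the spirit of [11, 12] and is included for the comparison. The appendix contains the proofs of all three theorems.

## 5 Examples on the ball

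In this section $X$ is the unit ball and $S=\partial X$. We need two facts.

First, the spaces of spherical harmonics are irreducible and pairwise inequivalent under $O(d)$. A polynomial of degree at most $n$ is a sum of powers of $|x|^2$ times harmonics of degree at most $n$; see [17]. Schur's lemma therefore gives the following.

**(E)** An $O(d)$-equivariant linear map from polynomials of degree at most $n$ to $L^2(S)$ takes values in restrictions of polynomials of degree at most $n$. It sends each homogeneous harmonic polynomial to a multiple of its restriction.

Second, let $q\ne0$ be a homogeneous polynomial of degree $n$ and let $Z\sim N(0,I_d)$. Polar coordinates give
$$\frac{\int_S\xi_k^2\,q^2}{\int_Sq^2}=\frac1{d+2n}\cdot\frac{\mathbb E[Z_k^2\,q(Z)^2]}{\mathbb E[q(Z)^2]}.\tag{10}$$

### 5.1 A reversed ranking

**Theorem 8** *Assume (M) and let $\rho_X$ be uniform on the ball. For any $1\le d_0<d$ and $n\ge1$, there is a polynomial target with mean zero and degree at most $d_0+2n$ whose relevant variables are exactly $x^1,\dots,x^{d_0}$, and for which*
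$$\frac{\mathrm{Cov}(f_{\mathbf z})}{\operatorname{tr}\mathrm{Cov}(f_{\mathbf z})}\ \to\ \frac1{d+2d_0+4n}\begin{pmatrix}3I_{d_0}&0\\0&\big(1+\frac{4n}{d-d_0}\big)I_{d-d_0}\end{pmatrix}$$
*in probability.*

**Proof:** Write $x=(x',x'')\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$. Let $\mathcal P$ be the space of polynomials in $x'$ of degree at most $d_0+2n$. The map $f_\rho\mapsto J$ is linear and $O(d)$-equivariant.

For $f_\rho\in\mathcal P$, fact (E) shows that $J$ is the restriction of a polynomial of degree at most $d_0+2n$. Since $J$ is invariant under $O(d-d_0)$, averaging makes this a polynomial in $x'$ and $|x''|^2$. On $S$ we have $|x''|^2=1-|x'|^2$, so $J\in\mathcal P|_S$.

The variable $x^d$ is irrelevant for every element of $\mathcal P$. By the first part of Theorem 6, the map $f_\rho\mapsto J$ is injective on $\mathcal P$. By counting dimensions it maps onto $\mathcal P|_S$. Choose $f_\rho\in\mathcal P$ with
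$$J(\xi)=\xi_1\cdots\xi_{d_0}\,|\xi''|^{2n}.$$
Injectivity and equivariance show that $f_\rho$ is odd in each of $x^1,\dots,x^{d_0}$. It is nonzero, so it depends on each of them, and it has mean zero.

The matrix $\Sigma$ is diagonal by reflection symmetry. The ratio of expectations in (10) is $3$ for $k\le d_0$ and $(d-d_0+4n)/(d-d_0)$ for $k>d_0$. Theorem 5 gives the limit. ■

When $2n>d-d_0$, every irrelevant variable outranks every relevant one with probability tending to one. The leading eigenspace of the limit is then the orthogonal complement of the relevant subspace. For large $n$, the total share of the relevant variables is arbitrarily small. In the plane, an odd cubic in $x^1$ already gives $(\sigma_1^2,\sigma_2^2)\to(3/8,5/8)$.

### 5.2 Radial kernels

The next result covers the Gaussian kernel. It does not require $f_\rho\in\mathcal H_G$.

**Theorem 9** *Let $G$ be admissible and radial, let $p$ be radial on the ball, and let $f_\rho$ be a polynomial of degree $n\ge1$. Then $\sigma_k\ge1/(d+2n)-o_P(1)$ for every $k$. If $f_\rho$ is homogeneous and harmonic, then $\sigma_k^2\to1/(d+2n)$ in probability for every irrelevant variable.*

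**Proof:** The trace of $\mathrm{Cov}(f_\lambda)$ stays away from zero. Otherwise $\nabla f_\lambda$ would tend to zero uniformly along a subsequence, and $f_\rho$ would be constant. By Proposition 1 it thus suffices to study the scores of $f_\lambda$.

The Euler equation of (4) gives $\hat f_\lambda=\hat G\Psi$, where
$$\Psi(\omega)=\frac1\mu\int(f_\rho-Tf_\lambda)\,e^{-i\omega\cdot u}\big(1-i\omega\cdot(x-u)\big)\,dw(x,u).$$
Writing $q_r(\xi)=\Psi(r\xi)$, we have
$$\mathrm{Cov}(f_\lambda)=(2\pi)^{-d}\int_0^\infty r^{d+1}\hat G(r)\int_S\xi\xi^T|q_r|^2\,dS\,dr.$$
The map $f_\rho\mapsto q_r$ is linear and equivariant. For a homogeneous harmonic target, (E) makes $q_r$ a multiple of $f_\rho|_S$, and (10) proves the second assertion.

In general, $q=q_r$ is a spherical polynomial of degree at most $n$. With norms taken in $L^2(S)$, this implies $\|\nabla_Sq\|^2\le n(n+d-2)\|q\|^2$. Multiply the identity $\operatorname{div}_S(\xi_k\nabla_S\xi_k)=1-d\xi_k^2$ by $|q|^2$ and integrate by parts. For $q\ne0$, the ratio $a=\|\xi_kq\|/\|q\|$ then satisfies
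$$1\le da^2+2a\sqrt{n(n+d-2)}\le da^2+(2n+d-2)a.$$
This is impossible if $a<1/(d+2n)$. Integration in $r$ proves the first assertion. ■

For $f_\rho(x)=x^1$, the only relevant variable receives the limiting share $3/(d+2)$, whichever admissible radial kernel is used.

## 6 Conclusions

Forcing the learned field to be a gradient changes what its RKHS norm measures. With an admissible kernel, the derivative of a solution in representer form is again a minimal extension. The minimal extension of a nonzero target with an irrelevant variable cannot have this property, and the norm of that derivative diverges. For the Matérn kernels in (M), the divergence takes place in a boundary layer of width $h$, and this layer determines the covariance.

One can avoid the problem by using the diagonal kernel, or by ranking with a weaker norm such as that of $L^2(X)$. The experiments of [19] with a linear kernel are not affected.

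Our results are asymptotic, and $h$ decreases slowly, so we make no claim about small samples. We have not proved the limit law for non-integer $\tau$ or for domains with corners, although Theorem 2 applies there. For the Gaussian kernel we have shown that irrelevant scores persist, but not that the ranking can be reversed.

## Appendix

Constants do not depend on $m$, and estimates are understood for large $m$. From (A2), $d\ge2$ and $\theta\le1$ we obtain
$$\mu\ge cs^{2+2\theta}\ge cs^4,\qquad m\ge s^{-2d},\qquad m\mu^4\ge cs^{2+4\theta-3d}\ge c.\tag{11}$$

We begin by comparing the pairwise loss with a weighted $L^2$ loss. For smooth targets, put $f_s=f_\rho+\frac{s^2}2\Delta f_\rho$.

**Lemma 10** *The following hold for all square integrable $\vec g=(g_1,\vec g_2)$ on $X$.*

1. *The ratio of $\|T\vec g\|_w$ to $\|g_1\|_{0,X}+s\|\vec g_2\|_{0,X}$ lies between two positive constants.*
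2. *If $f_\rho$ is smooth, then $|\langle f_\rho-Tf_s,T\vec g\rangle_w|\le C(s^{2+\theta}+s^{5/2})\|T\vec g\|_w$.*
3. *For $e\in C^1(X)$,*
$$\Big|\langle Te,T\vec g\rangle_w-\int_Xp^2eg_1\Big|\le C\big(s^\theta\|e\|_{0,X}+s^{1/2}\|e\|_{L^\infty(X)}+s\|e\|_{1,X}\big)\|T\vec g\|_w.$$

**Proof:** The upper bound in part 1 follows from the moments of $\gamma_s$. For the lower bound we use the cone property of Lipschitz domains. For every $u\in X$, the set $\{v:|v|\le1,\ u+sv\in X\}$ contains a ball of fixed radius. On such a ball, $\int(a+b\cdot v)^2dv\ge c(a^2+|b|^2)$. Take $a=g_1(u)$ and $b=s\vec g_2(u)$, and integrate in $u$.

Extend $p$ by zero. For $u\in X$,
$$|p(u+v)-p(u)|\le C|v|^\theta+C\,\mathbf 1\{\operatorname{dist}(u,\partial X)\le|v|\}.$$
The indicated subset of $X$ has volume at most $C|v|$. The Cauchy–Schwarz inequality in $u$ and part 1 give, for $j\in\{0,2\}$,
$$\begin{aligned}\int_{\mathbb R^d}\!\int_X&\gamma_s(v)(|v|+s)^j\,|e(u)|\,|p(u+v)-p(u)|\,|g_1(u)+\vec g_2(u)\cdot v|\,du\,dv\\&\le Cs^j\big(s^\theta\|e\|_{0,X}+s^{1/2}\|e\|_{L^\infty(X)}\big)\|T\vec g\|_w.\end{aligned}\tag{12}$$

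For part 2, Taylor's formula gives
$$f_\rho(u+v)-Tf_s(u+v,u)=\tfrac12\big(v^T\nabla^2f_\rho(u)v-s^2\Delta f_\rho(u)\big)+O\big((|v|+s)^3\big).$$
The remainder contributes at most $Cs^3\|T\vec g\|_w$. The main term is orthogonal, under $\gamma_s(v)dv$, to every affine function of $v$. Its contribution therefore vanishes if $p(u+v)$ is replaced by $p(u)$. The error of this replacement is bounded by (12) with $e=1$ and $j=2$.

For part 3, the term $\nabla e(u)\cdot v$ contributes at most $Cs\|e\|_{1,X}\|T\vec g\|_w$. In the term $e(u)$, the same replacement produces $\int_Xp^2eg_1$. Its error is bounded by (12) with $j=0$. ■

### Proof of Proposition 1

We have $\|f_\rho-Tf_\rho\|_w\le Cs^2$. Compare the objective (4) at $f_\lambda$ and at a fixed $g\in H$. Lemma 10 gives
$$\|f_\lambda-f_\rho\|_{0,X}^2+\mu\|f_\lambda\|_H^2\le C\big(s^4+\|g-f_\rho\|_{0,X}^2+s^2\|g-f_\rho\|_{1,X}^2+\mu\|g\|_H^2\big).$$
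Since $\hat G>0$, the restrictions of elements of $H$ are dense in $L^2(X)$. The left side therefore tends to zero. In particular $\|f_\lambda\|_H=o(\mu^{-1/2})$. If $f_\rho\in\mathcal H_G$, take $g=f_\rho$ on $X$ and use (11) to obtain $\|f_\lambda\|_H\le C$.

Let $k_{x,u}\in H$ represent the functional $f\mapsto Tf(x,u)$. It belongs to $\mathcal D$, and $\|k_{x,u}\|_+\le C$ by admissibility. Define
$$A=\int k_{x,u}\otimes k_{x,u}\,dw,\qquad b=\int f_\rho(x)k_{x,u}\,dw.$$
Let $A_{\mathbf z}$ and $b_{\mathbf z}$ be the corresponding sums over all pairs $(x_i,x_j)$, with weights $m^{-2}\gamma_s(x_i-x_j)$ and with $y_i$ in place of $f_\rho(x_i)$. Then $(A+\mu)f_\lambda=b$ and $(A_{\mathbf z}+\mu)f_{\mathbf z}=b_{\mathbf z}$. The first equation shows that $f_\lambda\in\mathcal D$.

Regard $A_{\mathbf z}$ as a Hilbert–Schmidt operator from $H$ to $H_+$, and $b_{\mathbf z}$ as an element of $H_+$. Each is an average of $m^2$ terms of norm at most $C\gamma_s(x_i-x_j)$. The terms with $i=j$ contribute at most $Cs^{-d}/m$ in norm. The other terms have mean $A$ or $b$.

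In the variance of the sum of these other terms, disjoint index pairs contribute zero. There are $O(m^3)$ covariances with one common index, each at most $C$ because $p$ is bounded. There are $O(m^2)$ with two common indices, each at most $Cs^{-d}$. By (11), both $A_{\mathbf z}-A$ and $b_{\mathbf z}-b$ thus have norm $O_P(m^{-1/2})$.

The difference $e=f_{\mathbf z}-f_\lambda$ solves $(A_{\mathbf z}+\mu)e=\beta$, where $\beta=b_{\mathbf z}-b-(A_{\mathbf z}-A)f_\lambda$. By (11),
$$\|\beta\|_+=O_P(m^{-1/2})\,(1+\|f_\lambda\|_H)=o_P(\mu^{3/2}).\tag{13}$$
Hence $\|e\|_H\le\|\beta\|_H/\mu=o_P(\mu^{1/2})$ and $\langle A_{\mathbf z}e,e\rangle_H\le\|\beta\|_H^2/\mu=o_P(\mu^2)$. The weights have sum $O_P(1)$, so the Cauchy–Schwarz inequality gives
$$\|A_{\mathbf z}e\|_+\le O_P(1)\,\langle A_{\mathbf z}e,e\rangle_H^{1/2}=o_P(\mu).$$
Finally, $\mu e=\beta-A_{\mathbf z}e$ yields $\|e\|_+=o_P(1)$. ■

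### Proof of Theorem 5

We construct an approximation to $f_\lambda$ with an explicit boundary layer. Proposition 2 controls its error in the energy norm, and Proposition 3 extends the control by one derivative.

Under (M) we have $\tau\ge4$. Thus (11) gives $h\ge cs^{1/2}$ and $h^{\tau+1/2}\ge cs^{\theta+5/4}$, and hence
$$s\le Ch^2,\qquad s^2\le Ch^\tau,\qquad s^{2+\theta}+s^{5/2}=o(h^{\tau+1/2}).\tag{14}$$

**The profile.** Let $\zeta_1,\dots,\zeta_\tau$ be the roots of $1+(-1)^\tau\zeta^{2\tau}$ with positive real part, and put $B(\zeta)=\prod_j(1-\zeta/\zeta_j)$. This polynomial has real coefficients, and $B(\zeta)B(-\zeta)=1+(-1)^\tau\zeta^{2\tau}$.

Let $\psi$ have Fourier transform $1/B(i\omega)$. By partial fractions, $\psi$ vanishes for $t>0$ and is a real-valued combination of the functions $e^{\zeta_jt}$ for $t<0$. Moreover $\int\psi=1$, $\psi\in H^{\tau-1}(\mathbb R)$, and
$$c_\tau:=\int\psi^2=\frac1{2\pi}\int\frac{d\omega}{1+\omega^{2\tau}}=\frac1{2\tau\sin(\pi/2\tau)}.$$
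Define $\phi(t)=\int_{-\infty}^t\psi(r)(t-r)^\tau dr/\tau!$. Then $\phi\in C^{2\tau-1}(\mathbb R)$ and $\phi^{(\tau+1)}=\psi$. For $t<0$, the function $\phi$ decays exponentially with all its derivatives and satisfies $(-1)^\tau\phi^{(2\tau)}=-\phi$. For $t>0$, it is a polynomial with leading term $t^\tau/\tau!$.

**The layer.** Fix a small $\delta>0$ and a smooth positive function $\kappa$ on $\partial X$ with $|\kappa-p^{1/\tau}|\le\delta$. Constants may depend on $\kappa$, except those denoted by $C_0$. Let $\chi(t)$ be a smooth cutoff, equal to one near zero and supported where the coordinates $(\xi,t)$ are valid. Put
$$U_0=\chi J\,\frac{t_+^\tau}{\tau!},\qquad U_h=\chi J\,(h/\kappa)^\tau\phi(\kappa t/h),\qquad R=F-U_0.$$

By (8), $R$ is locally in $H^{\tau+1}$. If $\eta\in C_c^\infty(\mathbb R^d)$ equals one near $X$, then $L((1-\eta)F)\in C_c^\infty(\mathbb R^d)$, so $(1-\eta)F$ is a Schwartz function. Therefore $R\in H^{\tau+1}(\mathbb R^d)$.

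The function $U_h$ is $C^{2\tau-1}$ and piecewise smooth, so it lies in $H^{2\tau}(\mathbb R^d)$. Outside $X$, every derivative of $U_h-U_0$ is $O(h)$, with fixed compact support. Inside $X$,
$$|\partial_t^j\partial_\xi^\alpha U_h|\le C_{j,\alpha}\,h^{\tau-j}e^{-c|t|/h}.\tag{15}$$
Here the powers of $t/h$ produced by tangential derivatives are absorbed by the exponential decay. In particular, $\|U_h\|_{L^\infty(X)}=O(h^\tau)$ and $\|U_h\|_{j,X}=O(h^{\tau-j+1/2})$.

Our approximation and the energy norm are
$$f^*=U_h+R+\tfrac{s^2}2\Delta f_\rho,\qquad\|g\|_E^2=\|Tg\|_w^2+\mu\|g\|_H^2.$$
On $X$ we have $f^*=f_s+U_h$. Lemma 10 and (6) show that
$$h^j\|g\|_{j,X}\le C_0\|g\|_E,\qquad0\le j\le\tau.\tag{16}$$

**Proposition 2** *We have $\limsup h^{-\tau-1/2}\|f^*-f_\lambda\|_E\le C_0\delta$.*

**Proof:** Computing $LU_0$ pointwise on $X^c$, write
$$L(U_h+R)=\mathbf 1_XLU_h+\mathbf 1_{X^c}L(U_h-U_0)+W,\qquad W=LR+\mathbf 1_{X^c}LU_0.$$
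We pair the three terms with $g\in H$.

In the coordinates $(\xi,t)$, the operator $L$ equals $(-1)^\tau\partial_t^{2\tau}$ plus terms with fewer derivatives in $t$. The equation for $\phi$ and (15) give, on $X$,
$$\mu LU_h=-\kappa^{2\tau}U_h+O(h^{\tau+1}e^{-c|t|/h}).$$

The second term has $L^2$ norm $O(h)$. After multiplication by $\mu$ it contributes at most $C\mu h\|g\|_H\le Ch^{\tau+1}\|g\|_E$.

The distribution $W\in H^{1-\tau}(\mathbb R^d)$ does not depend on $h$. It vanishes on $X^c$, because $LF=0$ there. Its value on $g$ is therefore unchanged if $g$ is replaced by any $H^{\tau-1}$ extension of $g|_X$. By (16),
$$\mu|(W,g)|\le C\mu\|g\|_{\tau-1,X}\le Ch^{\tau+1}\|g\|_E.$$

Also $\mu s^2|\langle\Delta f_\rho,g\rangle_H|\le Cs^2h^\tau\|g\|_E$. Together with (14), these estimates give
$$\Big|\mu\langle f^*,g\rangle_H+\int_X\kappa^{2\tau}U_hg\Big|\le Ch^{\tau+1}\|g\|_E.\tag{17}$$

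The Euler equation of (4) implies
$$\langle f^*-f_\lambda,g\rangle_E=\langle TU_h,Tg\rangle_w+\langle Tf_s-f_\rho,Tg\rangle_w+\mu\langle f^*,g\rangle_H.$$
Apply part 3 of Lemma 10 to the first term, part 2 to the second, and (17) to the third. In view of (14),
$$\langle f^*-f_\lambda,g\rangle_E=\int_X(p^2-\kappa^{2\tau})U_hg+o(h^{\tau+1/2})\|g\|_E,$$
uniformly in $g$. Rescaling $t$ and using dominated convergence,
$$h^{-2\tau-1}\|(p^2-\kappa^{2\tau})U_h\|_{0,X}^2\ \to\ \int_{-\infty}^0\phi^2\,dt\int_{\partial X}\frac{(p^2-\kappa^{2\tau})^2J^2}{\kappa^{2\tau+1}}\,dS\ \le\ C_0\delta^2.$$
Taking $g=f^*-f_\lambda$ and using (16) proves the claim. ■

We next compute the covariance of the layer. Since $\nabla t=\nu$, inside $X$ we have, for $j\in\{1,2\}$,
$$\nabla^{\tau+j}U_h=\chi J\,(\kappa/h)^j\,\psi^{(j-1)}(\kappa t/h)\,\nu^{\otimes(\tau+j)}+O(h^{1-j}e^{-c|t|/h}).$$
Derivatives of order at most $\tau$ are bounded uniformly in $h$, as are all derivatives outside $X$. Using (5) and rescaling $t$, we obtain
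$$h\,\mathrm{Cov}(U_h)\to c_\tau\int_{\partial X}\nu\nu^TJ^2\kappa\,dS,\qquad\limsup h^3\|U_h\|_{H^{\tau+2}(\mathbb R^d)}^2\le C_0.\tag{18}$$

**Proposition 3** *We have $\limsup h\operatorname{tr}\mathrm{Cov}(f_\lambda-U_h)\le C_0\delta$.*

**Proof:** Apply Proposition 2 with one fixed choice of $\kappa$. Together with Lemma 10 and (15), it gives $\|T(f_s-f_\lambda)\|_w\le C_0h^{\tau+1/2}$. The Euler equation, Lemma 10 and (14) then give, for all $g\in H$,
$$\mu|\langle f_\lambda,g\rangle_H|=|\langle f_\rho-Tf_\lambda,Tg\rangle_w|\le C_0h^{\tau+1/2}\big(\|g\|_{L^2(\mathbb R^d)}+h\|\nabla g\|_{L^2(\mathbb R^d)}\big).$$
By duality,
$$\int\frac{(1+|\omega|^2)^{2\tau}}{1+h^2|\omega|^2}\,|\hat f_\lambda|^2\,d\omega\le C_0h^{1-2\tau}.\tag{19}$$

For $N\ge1$, split the integral
$$\operatorname{tr}\mathrm{Cov}(f_\lambda-f^*)=(2\pi)^{-d}\int|\omega|^2(1+|\omega|^2)^\tau\,|\hat f_\lambda-\hat f^*|^2\,d\omega$$
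at $|\omega|=N/h$. The low frequencies contribute at most $N^2h^{-2}\|f_\lambda-f^*\|_H^2$. By Proposition 2, this is at most $(C_0N^2\delta^2+o(1))/h$.

At high frequencies,
$$\frac{|\omega|^2(1+h^2|\omega|^2)}{(1+|\omega|^2)^\tau}\le2N^{4-2\tau}h^{2\tau-2}.$$
Thus (19) bounds the contribution of $f_\lambda$ by $C_0N^{-2}/h$. The second estimate in (18) gives the same bound for $U_h$. The remaining function $f^*-U_h$ is bounded in $H^{\tau+1}(\mathbb R^d)$.

Choose $N=\delta^{-1/2}$. This proves the claim with $f^*$ in place of $U_h$, and the boundedness of $f^*-U_h$ gives it for $U_h$. ■

By Proposition 3, (18) and the Cauchy–Schwarz inequality, every entry of $h\,\mathrm{Cov}(f_\lambda)-\Sigma$ has limit superior at most $C_0\sqrt\delta$ in absolute value. Letting $\delta\to0$ gives $h\,\mathrm{Cov}(f_\lambda)\to\Sigma$. Proposition 1 transfers this limit to $f_{\mathbf z}$, which proves Theorem 5. ■

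### Proof of Theorem 6

Suppose that $\Sigma_{kk}=0$, so that $\nu_kJ=0$ on $\partial X$. Then $\partial_kU_0=\partial_k(\chi J)\,t_+^\tau/\tau!$ belongs to $H$. Hence $\partial_kF=\partial_kR+\partial_kU_0\in H$.

This function vanishes on $X$, so it lies in $V^\perp$. It satisfies $L\partial_kF=0$ on $X^c$, so it also lies in $V$. Thus $\partial_kF=0$, and therefore $F=0$. This contradiction proves the first part.

For the second part, fix $\kappa$ and write, on $X$,
$$f_{\mathbf z}-f_\rho=(f_{\mathbf z}-f_\lambda)+(f_\lambda-f^*)+U_h+\tfrac{s^2}2\Delta f_\rho.$$
All estimates below hold with probability tending to one. Propositions 1 and 2, together with (14)–(16), bound each term in $H^1(X)$ by $Ch^{\tau-1/2}$.

Put $g=\partial_kf_{\mathbf z}$. Then $\|g\|_{0,X}\le Ch^{\tau-1/2}$, and Theorem 5 gives $\|g\|_{\tau,X}\le Ch^{-1/2}$. Interpolation proves the upper bound for every $r\in[0,\tau]$.

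Now use (7) with $f=f_{\mathbf z}$. By Proposition 1, $f_{\mathbf z}-F$ is bounded in $H$ and tends to zero in $L^2(X)$. Lemma 3 and (6) show that the second integral in (7) tends to zero. Lemma 3, applied to the first integral, then gives $\|g\|_{\tau-1,X}\|g\|_{\tau,X}\ge c$. Hence $\|g\|_{\tau-1,X}\ge ch^{1/2}$, which is the lower bound for $r=\tau-1$.

If $r<\tau-1$, interpolate the norm of order $\tau-1$ between the orders $r$ and $\tau$. If $r>\tau-1$, interpolate it between the orders $0$ and $r$. In both cases the upper bounds already proved give $\|g\|_{r,X}\ge ch^{\tau-r-1/2}$. ■

### Proof of Theorem 7

Here $\mathcal H_{\mathcal K}=\mathcal H_G^{d+1}$. Let $\vec f_\lambda$ minimize $\|f_\rho-T\vec f\|_w^2+\mu\|\vec f\|_{\mathcal K}^2$ over this space. The vector $\vec f_s=(f_s,\nabla f_s)$ converges to $(f_\rho,\nabla f_\rho)$ in $\mathcal H_{\mathcal K}$. For $\vec e=\vec f_\lambda-\vec f_s$, the Euler equation gives
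$$\|T\vec e\|_w^2+\mu\|\vec e\|_{\mathcal K}^2=\langle f_\rho-Tf_s,T\vec e\rangle_w-\mu\langle\vec f_s,\vec e\rangle_{\mathcal K}.$$
By Lemma 10 and (14),
$$\tfrac12\|T\vec e\|_w^2+\mu\|\vec e\|_{\mathcal K}^2\le o(\mu)-\mu\langle\vec f_s,\vec e\rangle_{\mathcal K}.\tag{20}$$
Therefore $\|\vec e\|_{\mathcal K}=O(1)$ and $\|T\vec e\|_w^2=O(\lambda s^2)$. Since $\lambda\to0$, Lemma 10 shows that $\vec e\to0$ in $L^2(X)$.

Being bounded, $\vec e$ also tends to zero weakly in $\mathcal H_{\mathcal K}$. Then (20) gives $\|\vec e\|_{\mathcal K}\to0$.

The sampling argument leading to (13) applies with $\mathcal H_{\mathcal K}$ in place of both $H$ and $H_+$. It gives $\|\vec f_{\mathbf z}-\vec f_\lambda\|_{\mathcal K}=o_P(\mu^{1/2})$, and the theorem follows. ■
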